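# On the Universality of Implicit Geometry in Batch-Normalized Networks for Label-Imbalanced Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** On label-imbalanced data, very different deep networks learn nearly the same classifiers and embeddings. The simplex-encoded-labels interpolation (SELI) geometry describes them, but it has been derived only for minimizers of a proxy model with free features and two class sizes. We first solve the proxy model for arbitrary class sizes and class temperatures. We then prove that gradient flow reaches this solution in nonlinear networks that end in batch normalization. If the backbone learns fast and its Jacobian does not degenerate, the classifiers and embeddings follow a trajectory that depends on neither the architecture nor the inputs. With weight decay $\lambda$, the limit is exactly collapsed and within $O(1/\log(1/\lambda))$ of SELI. Switching the decay off then gives SELI exactly. For a class of finite-width residual networks of any depth, we prove that the Jacobian never degenerates. The results with weight decay also hold for wide multilayer perceptrons on arbitrary distinct inputs.

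## 1 Introduction

Papyan, Han and Donoho [PHD20] observed that, late in training on balanced data, the embeddings of each class collapse to a point (NC) and these points form a simplex equiangular tight frame (ETF). For imbalanced data, Thrampoulidis et al. [TKVB22] replaced the ETF by the SELI geometry and conjectured that trained deep networks approach it. Behnia et al. [BKVT23] extended the geometry to losses with class-dependent and label-dependent temperatures (CDT and LDT). In their experiments, the same formulas track a perceptron on MNIST and a ResNet on CIFAR10.

These formulas describe global minimizers of the unconstrained features model (UFM), which contains no inputs, no architecture and no training algorithm. This paper derives them from the training dynamics of nonlinear networks.

**Contributions.**

- Theorem 1 gives the geometry for every profile of class sizes and temperatures, including long-tailed ones.
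- Theorem 2, our main result, shows that batch-normalized networks with a fast, nondegenerate backbone share one trajectory, which ends at the global optimum of the UFM. It holds at finite width, for every feature dimension $d\ge k-1$ with $k$ classes. It does not linearize the backbone.
- Corollary 2 and Theorem 3 give convergence for three classes of networks with no assumption on the trajectory.

**Example.** Take three classes of sizes $100$, $10$ and $1$, and plain cross-entropy (CE). Theorem 1 gives squared classifier norms in the approximate ratio $2.29:1.12:1$. The classifiers of the two smaller classes meet at about $85^\circ$, against $120^\circ$ in the ETF. The residual networks of Corollary 2 converge to these values at any depth.

**Related works.** The UFM is due to [MPP20, FHLS21]. For general class sizes, Hong and Ling [HL23] prove uniqueness and block structure of its regularized CE optimum. Dang et al. [DTNH24] solve a variant with nonnegative features, whose geometry differs. Beyond two class sizes, SELI is still used as an unproved proxy [ZPT26]. Within the balanced UFM, the regularized landscape is benign [ZDZ+21], and unregularized gradient flow reaches the ETF from Hadamard initializations [GKT25].

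For actual networks, Ergen and Pilanci [EP21] and Pan and Cao [PC23] show that optimal or near-optimal batch-normalized models collapse on balanced data. We take from them the observation that weight decay on the normalization gains controls the feature norm. Súkeník et al. [SLM25] reduce the global optima of very deep ResNets and transformers to a UFM. These three works do not show that training finds an optimum. Jacot et al. [JSWM24] analyze training and obtain approximate collapse for networks ending in several linear layers. We know of no earlier proof that a trained nonlinear network reaches the imbalanced SELI geometry.

**Notation.** We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the spectral norm and $\|\cdot\|_*$ for the nuclear norm. We set $e=\mathbf 1_n/\sqrt n$ and $\Pi=I_n-ee^T$. The symbols $\lesssim$ and $\gtrsim$ hide positive constants independent of time.

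## 2 Background

There are $n\ge3$ examples with labels $y_i\in[k]$, where $k\ge 2$, and class $c$ has $n_c\ge1$ examples. Fix temperatures $\delta,\tau\in(0,\infty)^k$. For logits $Z\in\mathbb R^{k\times n}$ and $c\ne y_i$, define
$$m_{ic}(Z)=\tau_{y_i}\big(\delta_{y_i}Z[y_i,i]-\delta_cZ[c,i]\big),\qquad L(Z)=\sum_i\log\Big(1+\sum_{c\ne y_i}e^{-m_{ic}(Z)}\Big).$$
This is the CDT loss when $\tau=\mathbf 1$, the LDT loss when $\delta=\mathbf 1$, and CE when both hold.

Let $\nu$ be the positive unit vector proportional to $(1/\delta_c)_c$. Put $V=\nu^\perp$ and $P=I_k-\nu\nu^T$, and let $\mathcal V$ be the space of $k\times n$ matrices with columns in $V$. The margins $m_{ic}$ depend only on $PZ$ and form linear coordinates on $\mathcal V$. Hence $L$ is strictly convex on $\mathcal V$, and
$$-\nabla L=\sum_{i,\,c\ne y_i}p_{ic}\nabla m_{ic}\in\mathcal V,\qquad p_{ic}=\frac{e^{-m_{ic}}}{1+\sum_{c'\ne y_i}e^{-m_{ic'}}}>0.\tag{1}$$

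**Prior art: two class sizes.** Behnia et al. [BKVT23] solve the cost-sensitive SVM
$$\min_{W\in\mathbb R^{d\times k},\,H\in\mathbb R^{d\times n}}\ \tfrac12|W|^2+\tfrac12|H|^2\quad\text{subject to}\quad m_{ic}(W^TH)\ge1\tag{2}$$
for CDT and LDT, when the classes form two groups of equal size and temperature within each group.

**Open problem: beyond free features.** Does training a network lead to the solution of (2)? Some architectural condition is to be expected. Repeating examples changes the solution of (2), but it does not change the max-margin problem of an unnormalized homogeneous network.

## 3 A Batch-Normalization View

A *backbone* is a smooth map $\theta\mapsto G(\theta)\in\mathbb R^{d\times n}$ on an open parameter set. Column $i$ is the output on training input $i$. If $G$ has rows $g_j$, let $U=\mathcal N(G)$ have rows $u_j=\Pi g_j/|\Pi g_j|$. Thus $U$ lies in $\mathcal S$, the product of $d$ unit spheres of $e^\perp$.

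Batch normalization with gains $\gamma_j$ and shifts $\beta_j$ outputs the embeddings $\sqrt n\,H$, where $H$ has rows
$$h_j=\gamma_ju_j+\beta_je .$$
The logits are $Z=\sqrt n\,W^TH$. The columns of $W$ are the classifiers, and we denote its rows by $v_j$. We call $x_j=(v_j,\gamma_j,\beta_j)$ a *channel* and $x=(x_j)_{j\le d}$ the *head*. Training is the gradient flow
$$\dot x=-\nabla_xL-\lambda x,\qquad \dot\theta=-\eta(t)\nabla_\theta L,\tag{3}$$
with a continuous learning-rate ratio $\eta(t)>0$.

Put $f(Y)=L(\sqrt n\,Y)/\lambda$. The regularized UFM objective is
$$E(W,H)=f(W^TH)+\tfrac12|W|^2+\tfrac12|H|^2 .$$
Since $|h_j|^2=\gamma_j^2+\beta_j^2$, the network objective $F(x,U)=f(W^TH)+\frac12|x|^2$ equals $E(W,H)$.

**Remark 1.** Unlike $E$, the function $F$ has spurious local minima. Take balanced CE with $n>k$, and let each $u_j$ sum to zero within every class. Then $\nabla f(0)$ annihilates $e$ and every $u_j$. By convexity, $F\ge f(0)+\frac14|x|^2$ near $(0,U)$, so there is a local minimum with zero logits. Avoiding strict saddles of $F$ therefore cannot establish our results.

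## 4 Geometries for Arbitrary Imbalance

**Definition 1 (SEL matrix).** The matrix $\hat Z\in\mathcal V$ has entries $\hat Z[c,i]=P[c,y_i]/(\delta_{y_i}\tau_{y_i})$.

All margins of $\hat Z$ equal $1$, and
$$\hat Z\hat Z^T=PNP,\qquad N=\operatorname{diag}(N_c),\qquad N_c=n_c/(\delta_c\tau_c)^2 .$$

**Definition 2 (SELI geometry).** Let
$$\operatorname{Gram}(W,H)=(W^TW,\ H^TH,\ W^TH),\qquad\mathcal G(Z)=\big((ZZ^T)^{1/2},\ (Z^TZ)^{1/2},\ Z\big).$$
A pair follows the SELI geometry if $\operatorname{Gram}(W,H)$ is a positive multiple of $\mathcal G(\hat Z)$.

**Theorem 1.** Let $d\ge k-1$, with arbitrary class sizes and temperatures.

**(i) [CS-SVM]** The minimizers of (2) are exactly the pairs with $\operatorname{Gram}(W,H)=\mathcal G(\hat Z)$.

**(ii) [NC]** For each $\lambda>0$ there is $Z_\lambda\in\mathcal V$ such that every minimizer of $E$ has $\sqrt n\operatorname{Gram}(W,H)=\mathcal G(Z_\lambda)$. Its embeddings are constant within each class.

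**(iii) [Rate]** Let $\ell=\log(\sqrt n/\lambda)$, and let $a_{ic}>0$ be the constants in (4). As $\lambda\to0$,
$$m_{ic}(Z_\lambda)=\ell-\log a_{ic}+o(1),\qquad \mathcal G(Z_\lambda)/\ell=\mathcal G(\hat Z)+O(1/\ell).$$
In particular, $Z_\lambda$ has rank $k-1$ for small $\lambda$.

The proof is in Appendix A. Taking $N=I$ extends the two special tunings of [BKVT23] to all imbalance profiles.

**Corollary 1.** If $\delta_c\tau_c=\sqrt{n_c}$ for all $c$, each optimal embedding in (2) is a positive multiple of its classifier. If also $\delta=\mathbf 1$, the classifiers form an ETF.

## 5 Geometries of Trained Networks

**Definition 3.** A parameter $\theta$ is *regular* if $U(\theta)=\mathcal N(G(\theta))$ is defined and its differential maps onto the tangent space of $\mathcal S$. A head is *admissible* if
$$\gamma_j>0\ \text{ and }\ |\beta_j|<|Pv_j|\ \text{ for all }j,\qquad \sum_j|v_j|(\gamma_j^2+\beta_j^2)^{1/2}<\varepsilon_0 .$$

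The constant $\varepsilon_0>0$ is given in Lemma D.2 and depends only on the labels and temperatures. Admissible heads form an open set. It contains the usual initialization $\gamma_j=1$, $\beta_j=0$ with a small generic classifier.

**Theorem 2.** Let $d\ge k-1$ and $0<\lambda\le\lambda_0$, where $\lambda_0>0$ depends only on the labels, the temperatures and $d$. For almost every admissible $x_0$ there is a curve $(\bar W(t),\bar H(t))$, determined by $x_0$, $\lambda$, the labels and the temperatures, with the following property.

Take any backbone, almost any $\theta_0$, any compact set $\mathcal K$ of regular parameters and any $\varepsilon>0$. There is $\eta_0$ such that, if $\eta(t)\ge\eta_0$ and the solution of (3) from $(x_0,\theta_0)$ keeps $\theta$ in $\mathcal K$, then:

**(i) [Universality]** $|W(t)-\bar W(t)|+|H(t)-\bar H(t)|\le\varepsilon$ for all $t\ge\varepsilon$.

**(ii) [Global convergence]** $(W(t),H(t))$ converges to a global minimizer of $E$.

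**(iii) [Exact SELI]** If weight decay is switched off at any sufficiently late time and $\theta$ still remains in $\mathcal K$, then
$$\frac{\operatorname{Gram}(W(t),H(t))}{|W(t)|^2+|H(t)|^2}\longrightarrow\frac{\mathcal G(\hat Z)}{2\|\hat Z\|_*}.$$

A fast backbone keeps $U$ near its best response to the head. The sign pattern in (1) makes this response unique, so the head follows a reduced flow in which the backbone does not appear. Appendix C shows that the reduced flow almost never loses a channel and reaches the global optimum. Appendix D transfers this to (3).

**Finite-width residual networks.** Let the inputs, or a fixed lifting of them, be the affinely independent columns of $X$. Consider the backbone
$$U_0=\mathcal N(AX),\qquad U_l=\mathcal N\big(U_{l-1}+\varsigma\,\psi_l(U_{l-1};\theta_l/|\theta_l|)\big),\quad l=1,\dots,M,$$
with output $U_M$ and parameters $\theta=(A,\theta_1,\dots,\theta_M)$. The branches $\psi_l$ are arbitrary smooth maps, such as perceptrons.

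At $\varsigma=0$ each block is the identity on the compact manifold $\mathcal S$. So for $|\varsigma|\le\varsigma_0$, each block is defined on all of $\mathcal S$ and has an invertible differential. The threshold $\varsigma_0>0$ depends on a $C^1$ bound for the branches and not on the depth.

**Corollary 2.** Let $|\varsigma|\le\varsigma_0$, $d\ge k-1$ and $0<\lambda\le\lambda_0$. Train all parameters from $(x_0,\alpha\theta_0)$ by gradient flow, with one learning rate and one weight decay $\lambda$. For almost every admissible $x_0$, almost every $\theta_0$ and every $\varepsilon>0$, conclusions (i)–(iii) hold for all sufficiently small $\alpha>0$.

**Wide networks.** The next result needs no linear independence of the inputs.

**Theorem 3.** Consider a sequence of backbones with random initial parameters $\theta_0$, and numbers $\alpha_m\to0$. Let $J$ be the Jacobian of $\theta\mapsto G(\theta)\Pi$. Assume:

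- **(a)** $G(\theta_0)\Pi$ converges in law to a variable with a density on $(e^\perp)^d$.
- **(b)** There is a positive definite operator $\Theta$ on $e^\perp$ such that, for every $R$, the supremum of $\|\alpha_m^2JJ^T-I_d\otimes\Theta\|$ over $|\theta-\theta_0|\le R\alpha_m$ tends to $0$ in probability.

Let $\eta\equiv1$, $d\ge k-1$ and $0<\lambda\le\lambda_0$. For almost every admissible $x_0$ and every $\varepsilon>0$, conclusions (i) and (ii) of Theorem 2 hold with probability tending to $1$.

Two families satisfy these assumptions.

*Perceptrons of fixed depth and hidden width $m\to\infty$.* Use centered Gaussian weights of variance proportional to $1/\text{fan-in}$ and Gaussian biases of fixed positive variance. Let the activation be smooth and non-polynomial, with bounded first and second derivatives, and let the inputs be distinct.

The initial outputs converge to a Gaussian matrix with independent rows, and $m^{-1}JJ^T$ converges in probability to $I_d\otimes\Theta$. On balls of radius $R/\sqrt m$, the Jacobian varies by $o(\sqrt m)$ in probability. See [JGH18] and [LXS+19, Section 2 and Appendix G]. Both limiting kernels dominate a positive multiple of the second-moment matrix of the last hidden layer. That matrix is positive definite at the first layer by universal approximation [LLPS93]. Later layers inherit this, because their preactivations are nondegenerate Gaussians. So (a) and (b) hold with $\alpha_m=m^{-1/2}$.

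*Any architecture with a small last linear layer.* Let $G=A\Phi(\vartheta)$, where $\Phi$ is smooth near $\vartheta_0$ and $\Phi(\vartheta_0)$ has affinely independent columns. ReLU networks qualify as smooth here if no initial preactivation is zero. Initialize $A$ as $\alpha_m$ times a standard Gaussian matrix. Replacing $G$ by $G/\alpha_m$ does not change the network, and gives (a) and (b) with $\Theta=\Pi\Phi(\vartheta_0)^T\Phi(\vartheta_0)\Pi$.

## 6 Concluding Remarks

**Contributions.** For the networks above, the UFM geometry follows from the architecture and the training dynamics. Batch normalization supplies the penalty through which class sizes enter. A fast backbone removes the dependence on the inputs and avoids the traps of Remark 1.

**Limitations.** We treat full-batch gradient flow. The normalization has no stabilizing constant and feeds the classifier directly, with no ReLU in between. For general backbones, Theorem 2 assumes that $\theta$ stays in a compact regular set. The thresholds on speed, scale and width are not quantitative, and they depend on $\lambda$.

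**Outlook and future directions.** Training with no weight decay from the start remains uncovered, as do minibatches and the geometry of test embeddings.

## A Proof of Theorem 1

As in [TKVB22, BKVT23], the dual certificate is the polar factor $\hat B=(PNP)^{-1/2}\hat Z$, with the inverse taken on $V$. It satisfies $\hat B\hat B^T=P$ and $\langle\hat B,\hat Z\rangle=\|\hat Z\|_*$. Those papers read its signs from an explicit SVD. We use a resolvent identity, which works for all class sizes.

**Lemma A.1.** For all $Z$, we have $\langle\hat B,Z\rangle=\sum_{i,\,c\ne y_i}a_{ic}m_{ic}(Z)$, where, with $y=y_i$,
$$a_{ic}=\frac{\nu_c\nu_y}{\pi\,\delta_c\delta_y\tau_y^2}\int_0^\infty\frac{t^{-1/2}\,dt}{(t+N_c)(t+N_y)\sum_l\nu_l^2/(t+N_l)}>0.\tag{4}$$

*Proof.* Put $R_t=(t+N)^{-1}$ and
$$T_t=R_t-\frac{R_t\nu\nu^TR_t}{\nu^TR_t\nu}.$$
Since $\nu^TT_t=0$, we have $(t+PNP)T_t=P(t+N)T_t=P$. Hence $T_t=(t+PNP)^{-1}P$, and
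$$(PNP)^{-1/2}=\frac1\pi\int_0^\infty t^{-1/2}\,T_t\,dt .$$
The matrix $R_t$ is diagonal, so the off-diagonal entries give $\hat B[c,i]=-\tau_y\delta_ca_{ic}$ for $c\ne y$. Thus $\hat B$ and $\sum a_{ic}\nabla m_{ic}$ agree away from the label entries. Both lie in $\mathcal V$, so they are equal. ∎

**Part (i).** For all $W$ and $H$,
$$\tfrac12|W|^2+\tfrac12|H|^2=\sum a_{ic}m_{ic}(W^TH)+\tfrac12|H-W\hat B|^2+\tfrac12|W\nu|^2 .$$
So the objective of (2) is at least $\sum a_{ic}=\|\hat Z\|_*$. Equality forces $W\nu=0$, $H=W\hat B$ and $W^TH=\hat Z$. It follows that $W^TW=\hat Z\hat B^T=(\hat Z\hat Z^T)^{1/2}$ and $H^TH=\hat B^T\hat Z=(\hat Z^T\hat Z)^{1/2}$. Conversely, pairs with this Gram triple exist when $d\ge k-1$, and they attain the bound.

Corollary 1 is the case $N=I$, where $\hat B=\hat Z$ and $W^TW=P$.

**Part (ii).** Write $Y=W^TH$ and $B=-\nabla f(Y)$. We have $E\ge f(PY)+\|PY\|_*$, and every $Y\in\mathcal V$ has a factorization attaining equality. The function $L+e^{-\ell}\|\cdot\|_*$ is coercive and strictly convex on $\mathcal V$. Let $Z_\lambda$ be its unique minimizer. By uniqueness, its columns are constant within each class.

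A critical point of $E$ satisfies
$$W=HB^T,\qquad H=WB.\tag{5}$$
Hence $W\nu=0$ and $WW^T=HH^T$. This gives $(W^TW)^2=YY^T$ and $(H^TH)^2=Y^TY$. At a minimizer $\sqrt n\,Y=Z_\lambda$, and collapse follows from $\ker H=\ker Y$.

**Part (iii).** Comparison with $\ell\hat Z$ gives
$$L(Z_\lambda)+e^{-\ell}\|Z_\lambda\|_*\le e^{-\ell}\big(nk+\ell\|\hat Z\|_*\big).$$
So $Z_\lambda/\ell$ is bounded, and each of its limit points has margins at least $1$ and nuclear norm at most $\|\hat Z\|_*$. By Lemma A.1, all its margins equal $1$. Thus $Z_\lambda/\ell\to\hat Z$.

At matrices of rank $k-1$, the nuclear norm is smooth on $\mathcal V$ and its gradient is the polar factor. Optimality therefore gives $-\nabla L(Z_\lambda)=e^{-\ell}(\hat B+o(1))$. By (1), $p_{ic}=e^{-\ell}(a_{ic}+o(1))$, which gives the expansion of the margins. Hence $Z_\lambda=\ell\hat Z+O(1)$. Finally, $\mathcal G$ is homogeneous, and smooth on $\mathcal V$ near $\hat Z$. ∎

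**Lemma A.2.** At a critical point of $E$, either $\|B\|\le1$ and the point is a global minimizer, or $\|B\|>1$ and $\operatorname{rank}W\le k-2$.

*Proof.* By (5), $E(W,H)=f(Y)+\langle B,Y\rangle$. If $\|B\|\le1$, convexity gives, for any other pair,
$$E(W',H')\ge f(Y)+\langle B,Y\rangle-\langle B,W'^TH'\rangle+\tfrac12|W'|^2+\tfrac12|H'|^2\ge E(W,H).$$
Also by (5), the rows of $W$ lie in the eigenspace of $BB^T$ with eigenvalue $1$. If $\|B\|>1$, this is a proper subspace of $V$. ∎

## B Two Dynamical Tools

**Fact B.1 [Łoj65].** Let $\Phi$ be real-analytic near a compact set, and let $\Phi_*\in\mathbb R$. For some $\chi\in(0,1)$, we have $|\nabla\Phi|\gtrsim|\Phi-\Phi_*|^\chi$ at all points of the set where $\Phi$ is close to $\Phi_*$.

Suppose a curve stays among such points with $\Phi\ge\Phi_*$, and a speed $w\ge0$ satisfies $-\Phi'\gtrsim w|\nabla\Phi|+w^2$. Differentiating $(\Phi-\Phi_*)^{1-\chi}$ shows that $\int w\lesssim(\Phi(0)-\Phi_*)^{1-\chi}$.

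The next lemma is a variant of saddle avoidance [LSJR16] for orbits that need not converge.

**Lemma B.2.** Let $\mathcal X$ be a smooth vector field on an open subset of Euclidean space. Consider the initial points whose forward orbits are relatively compact in the domain and satisfy:

- every limit point is an equilibrium;
- for some $a>0$, at every limit point, $D\mathcal X$ has no eigenvalue of real part $a$ and has one of real part greater than $a$.

These points form a null set.

*Proof.* By compactness of the limit set, we may take $a$ rational. Let $O_a$ be the open set where the spectral condition holds. On it, let $A=D\mathcal X-aI$ have unstable and stable spectral projections $S_+$ and $S_-$. The matrix
$$Q=\int_0^\infty\big[(e^{-tA}S_+)^Te^{-tA}S_+-(e^{tA}S_-)^Te^{tA}S_-\big]\,dt$$
depends smoothly on the point and has a positive direction. It satisfies
$$A^TQ+QA=S_+^TS_++S_-^TS_-\succeq I/2 .$$

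Fix a compact $K\subset O_a$. Choose $\epsilon$ small, and then $\zeta\ll\epsilon$. Let $\mathcal Z$ be the closed set of points whose forward orbits stay in $K$ with speed at most $\zeta$. For two such orbits $z$ and $z+p$, put $\psi=p^TQ(z)p$. While $|p|\le\epsilon$, we have both $p'=D\mathcal X(z)p+O(|p|^2)$ and $|p'|\le2\zeta$. Also $|Q(z)'|\lesssim\zeta$. Therefore
$$2a\psi+\tfrac14|p|^2\le\psi'\le C\zeta|p| .$$
Suppose $|p(0)|<\epsilon$ and $\psi(0)>0$. Then $\psi$ stays positive, so $|p|\le4C\zeta<\epsilon$ forever. Yet $\psi$ grows exponentially, a contradiction.

So $\mathcal Z$ misses a truncated open cone at each of its points. It has no Lebesgue density point and is null. Let $K$ run through a compact exhaustion of each $O_a$. Every orbit in the statement lies in one of the resulting countably many sets $\mathcal Z$ at some integer time. Flow maps are local diffeomorphisms, which finishes the proof. ∎

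## C The Reduced Flow

Rescale time by $\lambda$, so that (3) becomes $x'=-\nabla_xF$ and $\theta'=-\eta\nabla_\theta F$. The component of $v_j$ along $\nu$ decays as $e^{-t}$ and enters no other equation. We discard it and take $v_j\in V$. Let $B(Y)=-\nabla f(Y)$ and
$$\mathcal C=\{(v,\gamma,\beta):\ v\in V\setminus\{0\},\ \gamma>0\}.$$
Throughout, $\lambda$ is small enough that $Z_\lambda$ has rank $k-1$.

### C.1 The best response

**Lemma C.1.** For every $Y$ and every $v\in V\setminus\{0\}$, we have $\Pi B(Y)^Tv\ne0$.

*Proof.* By (1), entry $i$ of $B^Tv$ is a strictly positive combination of the numbers $\delta_{y_i}v[y_i]-\delta_cv[c]$, $c\neq y_i$. The numbers $\delta_cv[c]$ are not all equal. So the entry is positive when $y_i$ maximizes them and negative when $y_i$ minimizes them. Hence $B^Tv$ is not constant. ∎

Fix $x\in\mathcal C^d$, and minimize the convex function $U\mapsto f(W^TH)$ over the product of unit *balls* of $e^\perp$. Its gradient in $u_j$ is $-\gamma_j\Pi B^Tv_j$, which never vanishes. So a minimizer $U^*$ lies in $\mathcal S$ and satisfies
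$$u_j^*=\Pi B^Tv_j/|\Pi B^Tv_j|.\tag{6}$$
For any solution of (6), convexity gives
$$F(x,U)-F(x,U^*)\ge\tfrac12\sum_j\gamma_j|\Pi B^Tv_j|\,|u_j-u_j^*|^2\qquad(U\in\mathcal S).\tag{7}$$
Thus (6) has exactly one solution $U^*(x)$. Put $F_0(x)=F(x,U^*(x))$. The *reduced flow* is $x'=-\nabla F_0(x)$.

For one channel, define
$$\varphi(v,\gamma,\beta;B)=\gamma|\Pi B^Tv|+\beta\,v^TBe .$$
This equals $v^TBh$, where $h=\gamma u+\beta e$ and $u$ is given by (6). It is convex in $B$ and homogeneous of degree two in the channel, with
$$\nabla_B\varphi=vh^T,\qquad\nabla_x\varphi=(Bh,\ |\Pi B^Tv|,\ e^TB^Tv).$$
The reduced flow is $x_j'=\nabla_x\varphi(x_j;B)-x_j$. Write $x_j=r_j\omega_j$ with $|\omega_j|=1$. Then $Y=W^TH$ solves
$$Y=\sum_jr_j^2\,\nabla_B\varphi(\omega_j;B(Y)).\tag{8}$$

Equation (8) has a solution for all real $r_j$, including zero: apply the minimization above to the nonzero channels. The solution is unique. Indeed, for two solutions, convexity of $\varphi$ gives $\langle Y_1-Y_2,B_1-B_2\rangle\ge0$, and strict convexity of $f$ then forces $Y_1=Y_2$.

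The Jacobian of (8) in $Y$ is the identity plus a product of two positive semidefinite operators, so it is invertible. Hence $Y$ is analytic in $(r,\omega)$. The reduced flow therefore extends smoothly across $r_j=0$ as
$$r_j'=(q_j-1)r_j,\qquad\omega_j'=\nabla_x\varphi(\omega_j;B)-q_j\omega_j,\qquad q_j=2\varphi(\omega_j;B).\tag{9}$$
Separating the mass of a unit from its direction is an idea familiar from [CB18].

### C.2 Global convergence

**Proposition C.2.** For almost every $x_0\in\mathcal C^d$ with $|\beta_j|<|v_j|$ for all $j$, the reduced flow converges to a point of $\mathcal C^d$ at which $F_0=\min E$.

We call such an $x_0$ *good*.

*Proof.* **Step 1: the directions stay in a compact set.** Since $F_0$ decreases, $x$, $Y$ and $B$ are bounded. By Lemma C.1, $|\Pi B^Tv|\gtrsim|v|$ on $V$.

Fix a channel and put $(\tilde v,\tilde\gamma,\tilde\beta)=e^tx_j$. Then $\tilde\gamma'=|\Pi B^T\tilde v|\ge0$, and $|\tilde v|^2-\tilde\gamma^2-\tilde\beta^2$ is conserved. With $b=|v(0)|^2-\beta(0)^2>0$, this gives
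$$|\tilde v|^2=\tilde\beta^2+\tilde\gamma^2-\gamma(0)^2+b\ \ge\ \tilde\beta^2+\min\{1,b/\gamma(0)^2\}\,\tilde\gamma^2 .$$
So $|v_j|\gtrsim r_j$ and $\tilde\gamma'\gtrsim e^tr_j\ge\tilde\gamma$. In particular, $e^tr_j$ grows at least exponentially.

Since $q_j$ is bounded, we also get $(\gamma_j/r_j)'\ge c_1-c_2\gamma_j/r_j$ with $c_1,c_2>0$. Hence $\gamma_j\gtrsim r_j$. So $\omega_j$ stays in a compact subset of $\mathcal C$, and the flow exists for all time.

**Step 2: finite length.** By (6), $B^Tv_j$ lies in the span of $u_j$ and $e$. Consequently
$$|x'|^2=|W-HB^T|^2+|H-WB|^2=|\nabla E(W,H)|^2 .$$
Fact B.1, applied to $E$, gives $\int|x'|<\infty$.

Differentiate (8) in the variables $x_j$. The inverse Jacobian is bounded by Step 1. So is $\nabla_x\nabla_B\varphi(x_j;B)$, which is homogeneous of degree one. Hence $|B'|\lesssim|x'|$.

From (9), $q_j'=2|\omega_j'|^2+O(|B'|)$. It follows that $\int|\omega_j'|^2<\infty$ and that $q_j$ has a limit $\sigma_j$. Boundedness of $r_j$ and exponential growth of $e^tr_j$ give $0<\sigma_j\le1$. The velocity in (9) is square-integrable and Lipschitz in time, so it tends to zero.

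Thus every limit point of (9) is an equilibrium. Call channel $j$ *dead* if $r_j\to0$, and *live* otherwise. Live channels have convergent directions. So $(W,H)$ converges to a critical point of $E$.

**Step 3: non-global limits are unstable.** Suppose that the limit has $\|B\|>1$. We check the spectral condition of Lemma B.2 for (9), using a chart on each hemisphere $\{\gamma>0\}$.

Dead channels enter (8) with a factor $r_j^2$. So at each limit point the Jacobian of (9) is block triangular, with the following diagonal blocks:

1. a block conjugate to minus the Hessian of $F_0$ for the live channels alone, the same at all limit points;
2. the numbers $\sigma_j-1\le0$, for dead $j$;
3. the forms $\nabla_x^2\varphi(\omega_j;B)-\sigma_jI$ on $\omega_j^\perp$, for dead $j$.

At an equilibrium, $|\Pi B^Tv|=\sigma\gamma$ for $\omega_j=(v,\gamma,\beta)$ and $\sigma=\sigma_j$. Differentiating $\varphi$ twice and completing squares, the third form evaluated at $(p,s_1,s_2)\in V\times\mathbb R^2$ is
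$$\frac{|B^Tp|^2}{\sigma}-\sigma|p|^2-\sigma\Big(s_1-\frac{u^TB^Tp}{\sigma}\Big)^2-\sigma\Big(s_2-\frac{e^TB^Tp}{\sigma}\Big)^2 .$$
Its inertia depends only on $B$ and $\sigma$. By homogeneity $\omega_j$ lies in its kernel, so restricting to $\omega_j^\perp$ only removes a zero eigenvalue. The inertia is therefore constant on the compact limit set, and the positive eigenvalues are bounded away from zero there. Since $\|B\|>1\ge\sigma$, each dead channel has a positive eigenvalue.

If all channels are live, we use the standard rank-deficiency perturbation, as in [ZDZ+21]. Lemma A.2 gives $\operatorname{rank}W\le k-2<d$. Choose a unit $z$ with $W^Tz=0$, so that also $H^Tz=0$. Let $(\xi,\xi')$ be a top singular pair of $B$. Then
$$E(W+\epsilon z\xi^T,\ H+\epsilon z\xi'^T)=E(W,H)+\epsilon^2(1-\|B\|)+O(\epsilon^4).$$
As every $\gamma_j>0$, this curve lifts to a smooth curve in $(x,U)$. Since $F_0\le F$, the Hessian of $F_0$ has a negative eigenvalue. So the first block has a positive one.

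In both cases, Lemma B.2 applies with a small $a>0$. For almost every $x_0$, the limit therefore has $\|B\|\le1$ and is a global minimizer by Lemma A.2.

**Step 4: no channel dies.** At a global minimizer, $W$ is injective on $V$. The identity
$$W(P-BB^T)=(W-HB^T)+(H-WB)B^T$$
thus gives $\|P-BB^T\|\lesssim|x'|$ for large $t$. Let $\mu(t)$ be the least singular value of $B^T$ on $V$. Then $\int|1-\mu|<\infty$.

Put $\varphi_j=\varphi(x_j;B)=q_jr_j^2/2$, which is positive for large $t$. We have
$$|\nabla_x\varphi|^2=|Bh_j|^2+|B^Tv_j|^2\ge2\mu|v_j||Bh_j|\ge2\mu\varphi_j .$$
Since $\varphi_j'=|\nabla_x\varphi|^2-2\varphi_j+v_j^TB'h_j$, we obtain
$$(\log\varphi_j)'\ge-2|1-\mu|-|B'|/q_j .$$
The right side is integrable at infinity, so $r_j$ stays away from zero. By Step 1, the limit lies in $\mathcal C^d$. ∎

## D Proofs of Theorems 2 and 3

Fix a good admissible $x_0$ with reduced orbit $\bar x(t)$. The curve $(\bar W,\bar H)$ of Theorem 2 is the one given by $(\bar x,U^*(\bar x))$, with the original time scale and the discarded $\nu$-components restored.

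### D.1 Tracking

We use a two-timescale argument. Marion and Berthier [MB23] use one with a fast outer layer, whereas here the outer layer is slow. Put
$$\Delta=F(x,U)-F_0(x),\qquad D=-\langle\nabla_UF,U'\rangle,$$
where $\nabla_U$ is the gradient on $\mathcal S$.

**Lemma D.1.** There is $C_*$ such that every $\varepsilon>0$ admits $\varepsilon'>0$ and $\kappa\ge1$ with the following property. Let $(x,U)$ be a $C^1$ curve on $[0,T)$ with
$$x'=-\nabla_xF,\qquad D\ge\kappa|\nabla_UF|^2,\qquad|x(0)-x_0|+\Delta(0)\le\varepsilon' .$$
Then $|x-\bar x|+|U-U^*(\bar x)|\le\varepsilon$ throughout, and $\int_0^TD/|\nabla_UF|\le C_*$, reading $0/0$ as $0$. If $T=\infty$, the curve converges and $F\to\min E$.

*Proof.* By Proposition C.2, the closure of $\bar x$ has a compact neighborhood $\mathcal Q\subset\mathcal C^d$. On $\mathcal Q$, inequality (7) makes the Hessian in $U$ at $U^*(x)$ uniformly positive definite. So for $x\in\mathcal Q$ and small $\Delta$,
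$$|U-U^*(x)|^2\lesssim\Delta\lesssim|\nabla_UF|^2,\qquad|\nabla_xF-\nabla F_0|\lesssim\sqrt\Delta .$$
Hence
$$\Delta'\le-D+C\sqrt\Delta\,|x'|.\tag{10}$$
Here $|x'|$ is bounded and $D\gtrsim\kappa\Delta$. While $x\in\mathcal Q$, it follows that $\sqrt\Delta\le\max\{\sqrt{\varepsilon'},C'/\kappa\}$. Thus $x'+\nabla F_0(x)$ is uniformly small.

Choose $T_1$ so late that $\bar x$ stays very close to its limit after $T_1$. For small $\varepsilon'$ and large $\kappa$, Gronwall's inequality keeps $x$ and $x'$ arbitrarily close to $\bar x$ and $\bar x'$ on $[0,T_1]$.

After $T_1$, we have $-F'=|x'|^2+D\ge|\nabla F|^2$. Apply Fact B.1 on $\mathcal Q\times\mathcal S$ at the level $\min E$. The remaining length of $x$ is $\lesssim(F(T_1)-\min E)^{1-\chi}$, which is as small as we wish. So $x$ never leaves $\mathcal Q$, the tracking bound holds, and $\int|x'|\le1+\int|\bar x'|$.

If $T=\infty$, the gradient inequality also gives $F\to\min E$. Then $\Delta\to0$, so $U$ converges together with $x$.

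Finally, divide (10) by $\sqrt{\Delta+\epsilon}$, integrate, and let $\epsilon\downarrow0$:
$$\int D/\sqrt\Delta\le2\sqrt{\Delta(0)}+C\int|x'| .$$
Since $\sqrt\Delta\lesssim|\nabla_UF|$, this gives $C_*$. ∎

### D.2 The initial phase

**Lemma D.2.** Over $|Y|\le1$, let $c_0>0$ be the least singular value of $\Pi B(Y)^T$ on $V$, and let $b_0$ be the maximum of $\|\nabla^2f(Y)\|$. Set $\varepsilon_0=\min\{1,c_0/b_0\}$, which is independent of $\lambda$.

For almost every $\theta_0$, if the frozen-head flow $d\theta/ds=-\nabla_\theta F(x_0,U(\theta))$ stays in a compact regular set, then $U\to U^*(x_0)$.

*Proof.* On a compact regular set, $|\nabla_\theta F|\gtrsim|\nabla_UF|$. Fact B.1 for $F(x_0,\cdot)$ shows that $\theta$ has finite length. So it converges, and the limiting $U$ is critical on $\mathcal S$. By Lemma C.1, $u_j=\pm\Pi B^Tv_j/|\Pi B^Tv_j|$ there. If all signs are positive, then $U=U^*(x_0)$.

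Suppose sign $j$ is negative. Admissibility gives $|Y|\le1$ and $\gamma_j|v_j|<c_0/b_0$. The second derivative of $F$ along a great circle through $u_j$ is then at most
$$b_0\gamma_j^2|v_j|^2-c_0\gamma_j|v_j|<0 .$$
By regularity, the Hessian in $\theta$ also has a negative eigenvalue. Lemma B.2 excludes this for almost every $\theta_0$. ∎

### D.3 Theorem 2 (i) and (ii)

Use the fast time $s=\int_0^t\eta$. The head is bounded because $F$ decreases, so $dx/ds=O(1/\eta_0)$. On bounded intervals of $s$, the solution therefore converges to the frozen-head flow as $\eta_0\to\infty$.

If that flow leaves $\mathcal K$, so does the true one for large $\eta_0$, and there is nothing to prove. Otherwise, Lemma D.2 gives a fast time $s_1$ at which it has $\Delta<\varepsilon'/2$. For large $\eta_0$, the true solution then meets the initial condition of Lemma D.1 at a time $t_1\le s_1/\eta_0$.

On $\mathcal K$ we have $D=\eta|\nabla_\theta F|^2\gtrsim\eta_0|\nabla_UF|^2$. So Lemma D.1 applies from $t_1$ on. Shifting time by $t_1$ changes $(\bar W,\bar H)$ by $O(t_1)$ uniformly, which proves (i) and (ii). ∎

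### D.4 Theorem 2 (iii)

We adapt the monotone margin of Lyu and Li [LL20]. Expanding the product $e^L$ gives $e^L-1=\sum_{M\in\mathcal M}e^{-\langle M,Y\rangle}$. Here $\mathcal M$ is finite, each $\langle M,Y\rangle$ is a nonempty sum of margins of $\sqrt n\,Y$, and every single margin occurs. Put
$$q=-\log(e^L-1),\qquad\mu(Y)=\min_M\langle M,Y\rangle,\qquad\rho=|x| .$$
Then $\mu-\log|\mathcal M|\le q\le\mu$, and $A=\nabla_Yq$ is a convex combination of the matrices $M$.

By Theorem 1(i), the maximum of $\mu$ over $|W|^2+|H|^2=1$ is $\mu_*=\sqrt n/(2\|\hat Z\|_*)$, attained exactly at SELI pairs. Such pairs have $\operatorname{rank}(H\Pi)=k-1$, because $\hat Z$ annihilates a positive vector and so its row space omits $e$. By compactness, there is $\mu_1\in(0,\mu_*)$ such that every unit pair with $\mu\ge\mu_1$ has $\operatorname{rank}(H\Pi)\ge k-1$.

By Theorem 1(iii), the value of $q/\rho^2$ at a minimizer of $E$ tends to $\mu_*$ as $\lambda\to0$. Choose $\lambda_0$ so that it exceeds $\mu_1$ for all $\lambda\le\lambda_0$. Then $q/\rho^2>\mu_1$ at every late switching time.

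After the switch, multiply the original time element by $1-e^{-L}$. For $\eta_0$ as above, this gives
$$x'=\nabla_xq,\qquad q'\ge|\nabla_xq|^2+|\nabla_Uq|^2,\qquad\rho\rho'=2\langle A,Y\rangle\ge2q .$$
The new time is unbounded, since on bounded intervals of it $\rho$ is bounded and $L$ is bounded below. Moreover,
$$(q/\rho^2)'\ge\rho^{-2}\big(|\nabla_xq-\rho'x/\rho|^2+|\nabla_Uq|^2\big).$$
So $q/\rho^2$ increases and $\rho\to\infty$. Since $q/\rho^2\le\mu_*$, the right side tends to zero along some sequence of times tending to infinity.

Pass to a subsequence along which $x/\rho$, $U$ and $A$ converge and $\rho'/\rho\to\sigma>0$. In the normalized limit, every channel with $\gamma_j\ne0$ satisfies
$$Ah_j=\sigma v_j,\qquad A^Tv_j=\sigma h_j .$$
These $h_j$ span at least $k-1$ dimensions, and $\operatorname{rank}A\le k-1$. Hence $\|A\|=\sigma$.

As $\rho\to\infty$, the limiting $A$ combines only those $M$ that attain $\mu(Y)$. Thus $\mu(Y)=\langle A,Y\rangle=\sigma/2$. Every unit pair has $\mu\le\langle A,W^TH\rangle\le\sigma/2$, so $\mu(Y)=\mu_*$. By monotonicity, $q/\rho^2\to\mu_*$. Every limit direction is therefore a SELI pair. ∎

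### D.5 Corollary 2

The backbone is scale invariant. As in [LA20], substitute $\theta=\alpha e^{-\lambda t}\tilde\theta$ in the original time. Then $\tilde\theta$ starts at $\theta_0$ and follows (3) with $\eta(t)=\alpha^{-2}e^{2\lambda t}$. After a switch-off, both factors are held constant.

By affine independence, the map $a\mapsto\Pi X^Ta$ is onto $e^\perp$. The residual blocks have invertible differentials, so every parameter at which the network is defined is regular.

The flow conserves each $|\tilde\theta_l|$. For a row $a_j$ of $\tilde A$, the gradient is orthogonal to $a_j$ and lies in the range of $X\Pi$. So the flow conserves the component of $a_j$ orthogonal to that range, and the norm of its component in the range. These conditions confine $\tilde\theta$ to a compact regular set that depends only on $\theta_0$. Theorem 2 now applies. ∎

### D.6 Theorem 3

Write $g=G\Pi$ and $\alpha=\alpha_m$, and use the fast time $s=t/\alpha^2$. Then
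$$dg/ds=-\alpha^2JJ^T\nabla_gF,\qquad dx/ds=O(\alpha^2).$$
The limiting equation is $dg/ds=-(I_d\otimes\Theta)\nabla_gF(x_0,\cdot)$. This is the frozen-head flow of the linear backbone $g_j=\Theta^{1/2}\theta_j$. It conserves $I_j=g_j^T\Theta^{-1}g_j$, because $g_j\perp\nabla_{g_j}F$. So Lemma D.2 applies: from almost every $g^0$, it reaches $\Delta<\varepsilon'/2$ at some fast time $s_1$.

Fix such a $g^0$. Suppose that $|g(0)-g^0|$, $\alpha$ and the error in (b) on the ball of radius $R\alpha$ are all below a small $\zeta$. Stop the true flow when $\theta$ reaches the boundary of that ball, or when some $I_j$ differs from $I_j(g^0)$ by a factor of two. Put $\Lambda(s)=\int_0^s|\nabla_gF|$.

Before the stopping time, $|\nabla_gF|$ and $|\nabla_UF|$ are comparable and bounded. With constants independent of $R$ and $\zeta$,
$$|\theta-\theta_0|\lesssim\alpha\Lambda,\qquad|I_j(s)-I_j(0)|\lesssim\zeta\Lambda,\qquad D\gtrsim\alpha^{-2}|\nabla_gF|^2.\tag{11}$$
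Up to $s_1$ we have $\Lambda\lesssim s_1$. For small $\zeta$, Gronwall's inequality and (11) give the hypotheses of Lemma D.1 from $s_1$ on. Afterwards,
$$d\Lambda=\alpha^{-2}|\nabla_gF|\,dt\lesssim(D/|\nabla_UF|)\,dt .$$
Hence $\Lambda\lesssim s_1+C_*$ up to the stopping time. Choose $R$ large and then $\zeta$ small. By (11) the flow never stops, and Lemma D.1 gives (i) and (ii).

Thus almost every $g^0$ has an open neighborhood on which the conclusion holds, given fixed tolerances $R$ and $\zeta$. By (a), finitely many such neighborhoods carry all but an arbitrarily small part of the limiting law. By (b), their tolerances are met with probability tending to one. The portmanteau theorem completes the proof. ∎
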